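# A (4+ε)-Approximation for Aversion k-Clustering via Interval Payments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *aversion k-clustering problem* asks for a partition of a metric space into $k$ clusters that minimizes the sum, over all points, of the distance to the furthest point of the same cluster. Gupta, Guruganesh and Schmidt gave a $(216+\varepsilon)$-approximation. We give a deterministic $(4+\varepsilon)$-approximation that runs in polynomial time for every fixed $\varepsilon>0$. It combines a new primal-dual algorithm of factor 4 with a rounding procedure that meets the bound $k$ at a loss of only $1+O(\varepsilon)$. We also give a constant-factor bicriteria approximation for all feasible instances of the *local k-median problem*, answering a question of the same authors.

**Keywords and phrases** Approximation algorithms, clustering, primal-dual, Lagrangian relaxation

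## 1 Introduction

We are given $n$ clients in a metric space and must divide them into $k$ clusters. Each client pays its distance to its furthest cluster-mate, and we want to minimize the total payment. This is the *aversion k-clustering problem* of Gupta, Guruganesh and Schmidt [7]. It comes from the work of Kroer and Sandholm [10] on abstractions of extensive-form games, where a cluster is a set of merged states and a payment bounds the loss at one state.

The problem is difficult because one distant client can raise the payment of everybody in its cluster. Gupta et al. overcame this and obtained a $(216+\varepsilon)$-approximation. We know of no published improvement. A reduction from coloring rules out factors below 2 (Claim 3), and our main result comes within a factor $2+\varepsilon$ of that bound.

▶ **Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(4+\varepsilon)$-approximation algorithm for aversion $k$-clustering in arbitrary metrics. This holds even if the clients have positive integer weights given in binary.*

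The running time is $n^{O(\varepsilon^{-6})}$ times a polynomial in the input length.

### 1.1 Our Techniques

As in [7], we follow Jain and Vazirani [9] and replace the bound $k$ by an opening cost $\lambda$. We view the dual variable of a client $u$ as the interval $(0,\alpha_u]$, and facilities are paid with pieces of these intervals. Two facilities conflict only if their pieces overlap. Each facility has an owner, and only the owner stops growing when the facility is paid. This gives factor 4 for the Lagrangian problem.

Bisection on $\lambda$ yields two solutions on either side of $k$. If $\lambda$ is small compared with the optimum, we walk from one to the other, one distance scale at a time. Each scale may leave three unpaid facilities behind, which is too many overall. However, the walk stays inside balls that shrink geometrically. We cut the metric along a sequence of nested balls and undo the walk in every zone where it had little effect. Only $O(1/\varepsilon)$ zones survive. If $\lambda$ is large, all but a constant number of optimal clusters are approximated by sets from one laminar family, and dynamic programming applies.

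The algorithm of [7] goes through the *local k-median problem*, in which facility $i$ can serve only the clients within its range $\mathsf R_i$. Their bicriteria guarantee covers the instances produced by their reduction, and they ask about general instances. A change to their rounding settles this question.

▶ **Theorem 2.** *There is a polynomial-time algorithm that, for every feasible local $k$-median instance, opens at most $k$ facilities, exceeds each range by a factor of at most 9, and has cost at most 12 times the optimum.*

**Related work.** Walking between Lagrangian solutions is due to Ahmadian et al. [1]. Cohen-Addad et al. [5] obtained a $(2+\varepsilon)$-approximation for $k$-median from a walk with three free facilities per phase and a separate algorithm for stable instances. Our walk and case distinction follow their plan, which builds on the pseudo-approximations of Li and Svensson [11]. Our additions are the interval payments, the zones that remove most free facilities, and the treatment of large $\lambda$.

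Several other ingredients have precedents. Giving priority to large facilities appears in Charikar and Panigrahy [4] and in [7]. Archer et al. [2] studied how the Jain–Vazirani algorithm depends on $\lambda$. For the sum of radii objective, Gibson et al. [6] cut along balls of random radius, and Buchem et al. [3] use connected components of almost tight balls.

A recent preprint [12] gives a $(1+2/e+\varepsilon)$-approximation for $k$-median. Algorithms for $k$-median do not apply directly here, since they rely on a client's cost being independent of its cluster-mates. Other cluster-dependent objectives are studied by Herold et al. [8].

## 2 Preliminaries

Let $C$ be the set of $n$ clients, $D$ a rational metric on $C$, and $m_j$ the positive integer weight of client $j$. For $U\subseteq C$ we write $m(U)=\sum_{j\in U}m_j$. For any other vector $f$ indexed by clients, $f(U)$ denotes the *weighted* sum $\sum_{j\in U}m_jf_j$. Let $\operatorname{ball}(c,r)=\{u\in C: D(c,u)\le r\}$ and $x^+=\max\{x,0\}$. A cluster $U$ has cost
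$$\operatorname{cost}(U)=\sum_{j\in U}m_j\max_{u\in U}D(j,u),$$
and $opt$ is the least total cost of a partition into $k$ nonempty clusters. Splitting a cluster never increases the cost, so it suffices to find at most $k$ clusters.

The following lower bound uses the standard reduction from coloring.

▶ **Claim 3.** *Unless P = NP, there is no polynomial-time $(2-\delta)$-approximation for any constant $\delta>0$, even with unit weights.*

**Proof.** Take a $k$-colorable graph on $n>k$ vertices. Put adjacent vertices at distance 2 and all other pairs at distance 1, so that $opt\le n$. In a clustering of cost at most $(2-\delta)n$, at least $\delta n/2$ vertices pay less than 2. They have no neighbor in their own cluster, so we can color them with $k$ colors. Repeating on the remaining graph uses $O(k\log n/\delta)$ colors. Trying every $k$ contradicts the NP-hardness of approximating the chromatic number within $\sqrt n$ [13]. ◀

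From now on, $k<n$ and $1/\varepsilon\ge10$ is an integer. We prove a factor of $4+O(\varepsilon)$. Scale the metric so that all nonzero distances are integers of size at least $m(C)/\varepsilon$. Some optimal cluster has two clients, so
$$k<m(C)\le\varepsilon\cdot opt. \tag{1}$$

## 3 Solving the aversion k-clustering problem via interval payments

The *levels* are the numbers $1,(1+\varepsilon),(1+\varepsilon)^2,\dots$, up to the first one that is at least $\operatorname{diam}(C)$. A *facility* $i$ consists of an *owner* $o_i\in C$, a *center* $c_i\in C$, a *radius* $r_i$ that is a value of $D$, and a level $s_i$, subject to
$$D(o_i,c_i)\le r_i\le s_i.$$
There are polynomially many facilities. The *range* of $i$ is $\mathsf R_i=r_i+s_i$, and its *floor* is $g_i=2r_i+s_i$. A client $j$ is *in range* of $i$ if $D(j,c_i)\le\mathsf R_i$. Its *price* is then
$$p(j,i)=D(j,c_i)+\mathsf R_i,$$
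and otherwise $p(j,i)=\infty$. Every client in range of $i$ is within distance $p(j,i)$ of $j$. Hence an assignment of clients to facilities gives a clustering in which nobody pays more than its price.

For a vector $\alpha\ge0$, the *payment* to $i$ is
$$P_i(\alpha)=\bigl\{(u,\tau):\ u\in\operatorname{ball}(c_i,r_i)\cap\operatorname{ball}(o_i,s_i),\ \ g_i<\tau\le\min\{\alpha_u,\ \alpha_{o_i}-D(o_i,u)\}\bigr\}.$$
This set is monotone in $\alpha$. For such a set $P$, the measure $\mu(P)$ is the sum over $u$ of $m_u$ times the length of $\{\tau:(u,\tau)\in P\}$.

### 3.1 Good solutions for the Lagrangian problem

Fix a rational $\lambda\ge1$. Raise all $\alpha_j$ uniformly from zero, and freeze $\alpha_j$ as soon as a facility *owned by $j$* has a payment of measure $\lambda$. Call that facility the *witness* $w(j)$.

The facility with owner and center $j$, radius 0 and level 1 ensures that $j$ freezes. Afterwards, the payments to the facilities of $j$ do not change, because every growing $\alpha_u$ is already at least $\alpha_j$. So at the end all payments have measure at most $\lambda$, and those of witnesses have measure exactly $\lambda$. Each freezing time solves a linear equation whose leading coefficient is an integer of size at most $m(C)$. The process therefore runs in polynomial time.

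▶ **Lemma 4.** *For every $U\subseteq C$, we have $\alpha(U)\le\lambda+(4+2\varepsilon)\operatorname{cost}(U)+m(U)$.*

**Proof.** Assume $U\ne\emptyset$ and let $e_u=\max_{u'\in U}D(u,u')$. Choose $c\in U$ minimizing $e_c$, and $j\in U$ maximizing $\alpha_j-e_j$. Let $i$ have owner $j$, center $c$, radius $e_c$, and the smallest level $s\ge e_j$. Then $U\subseteq\operatorname{ball}(c,e_c)\cap\operatorname{ball}(j,s)$.

Fix $u\in U$ and put $\delta_u=2\varepsilon e_u+1$. Since $e_j\le D(j,u)+e_u\le2e_u$, we have $s\le e_j+\delta_u$, and hence $g_i\le2e_u+e_j+\delta_u$. It follows that
$$\alpha_u-g_i\ge\alpha_u-4e_u-\delta_u.$$
By the choice of $j$, we also have
$$\alpha_j-D(j,u)-g_i\ \ge\ (\alpha_j-e_j)-3e_u-\delta_u\ \ge\ \alpha_u-4e_u-\delta_u.$$
So the interval of $u$ in $P_i(\alpha)$ has length at least $\alpha_u-4e_u-\delta_u$. Multiply by $m_u$, sum over $U$, and use $\mu(P_i(\alpha))\le\lambda$. ◀

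▶ **Lemma 5.** *If $\alpha$ and $\alpha'$ are computed for $\lambda$ and $\lambda'$, then $\sum_jm_j|\alpha_j-\alpha'_j|\le2^n|\lambda-\lambda'|$.*

**Proof.** Let $x_j=m_j|\alpha_j-\alpha'_j|$ and $\ell_j=\min\{\alpha_j,\alpha'_j\}$. It suffices to show
$$x_j\le|\lambda-\lambda'|+\sum_{u:\,\ell_u<\ell_j}x_u,$$
since the lemma then follows by induction in order of $\ell_j$.

By symmetry, assume $\alpha_j<\alpha'_j$. Let $i$ be the witness of $j$ for $\alpha$, so that $\alpha_j>g_i$. When we pass from $P_i(\alpha)$ to $P_i(\alpha')$, the interval of $j$ gains measure $x_j$. The interval of another client $u$ shrinks only if $\alpha'_u<\min\{\alpha_u,\alpha_j\}$. In that case $\ell_u<\ell_j$, and it loses measure at most $x_u$. The inequality follows from $\mu(P_i(\alpha))=\lambda$ and $\mu(P_i(\alpha'))\le\lambda'$. ◀

We will combine two runs, so we use definitions that also cover that case. A *system* consists of a vector $\alpha$, a collection of facilities with fixed nonempty payments $P_i\subseteq P_i(\alpha)$, and, for each client $j$, a witness $w(j)$ in the collection that is owned by $j$. In a system we use the following terms.

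- The *level of client* $j$ is $s_{w(j)}$.
- The *contributors* of $i$ are the clients that occur in $P_i$.
- Facilities $i,i'$ *conflict* if $P_i\cap P_{i'}\ne\emptyset$. A set is *conflict-free* if no two distinct members conflict.
- Facility $i$ *serves* $j$ if $p(j,i)\le\alpha_j$ and $s_i\ge s_{w(j)}$. A *cover* is a set of facilities that serves all clients.
- The *charge* $\phi_S(u)$ of $u$ under a cover $S$ is the length of the set of $\tau\in(0,\alpha_u]$ with $(u,\tau)\notin\bigcup_{i\in S}P_i$.

▶ **Lemma 6.** *The following hold in every system.*

1. *If $i$ equals or conflicts with $w(j)$, and $s_i\ge s_{w(j)}$, then $i$ serves $j$.*
2. *For every cover $S$ and client $u$, some $i\in S$ has $p(u,i)\le\phi_S(u)$.*

**Proof.** For the first part, take $(u,\tau)\in P_i\cap P_{w(j)}$. Then $D(j,u)\le s_{w(j)}\le s_i$ and $D(u,c_i)\le r_i$, so $j$ is in range of $i$. Moreover,
$$p(j,i)\le D(j,u)+g_i<D(j,u)+\tau\le\alpha_j.$$

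For the second part, if $u$ contributes to no member of $S$, then $\phi_S(u)=\alpha_u$, and any facility that serves $u$ will do. Otherwise, among the members of $S$ to which $u$ contributes, take $i$ with the lowest floor. Then $p(u,i)\le g_i\le\phi_S(u)$. ◀

The witnesses of a single run form a system. Scan them by nonincreasing level, and keep each one that conflicts with none kept earlier. By Lemma 6, this gives a conflict-free cover $S_\lambda$, and a clustering with at most $|S_\lambda|$ clusters and cost at most $\phi_{S_\lambda}(C)$. Summing Lemma 4 over the optimal clusters and using (1), we get
$$0\le\phi_{S_\lambda}(C)=\alpha(C)-\lambda|S_\lambda|\le\lambda(k-|S_\lambda|)+(4+3\varepsilon)\,opt.$$

If $|S_1|\le k$, the clustering costs at most $(4+4\varepsilon)\,opt$ and we are done. For $\lambda=5m(C)\operatorname{diam}(C)$, the inequality forces $|S_\lambda|\le k$. So bisection finds $1\le\lambda<\lambda'\le\lambda+2^{-n}$ such that $B:=S_\lambda$ and $A:=S_{\lambda'}$ satisfy $|A|\le k<|B|$.

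We merge these two runs into one system, which is fixed for the rest of Section 3. Its vector $\alpha$ is the coordinatewise maximum of the two vectors. Its facilities are the witnesses of both runs, treated as distinct and keeping their original payments. Each client keeps the witness of lower level, with ties broken arbitrarily. Then $A$ and $B$ are still conflict-free covers, and $\lambda\le\mu(P_i)\le2\lambda$ for all $i$. Lemmas 4 and 5 give
$$\alpha(U)\le\lambda+(4+2\varepsilon)\operatorname{cost}(U)+2m(U)\qquad\text{for all }U\subseteq C. \tag{2}$$
With $\Gamma:=\alpha(C)-\lambda k$, we therefore have
$$0\le\phi_B(C)\le\Gamma\le(4+4\varepsilon)\,opt. \tag{3}$$
Finally, let $\Delta\ge1$ and $\operatorname{diam}(U)\le\Delta$. Applying (2) to $\{u\in U:\alpha_u>7\Delta\}$ gives
$$\sum_{u\in U}m_u(\alpha_u-7\Delta)^+\le\lambda. \tag{4}$$

### 3.2 Rounding when the multiplier is small

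This subsection proves the following lemma.

▶ **Lemma 7.** *There is a constant $E=O(\varepsilon^{-4})$ such that, in polynomial time, we can find at most $k$ clusters of total cost at most $\frac{1+2\varepsilon}{1-\varepsilon}(\Gamma+E\lambda)$.*

Distances between facilities are measured between their centers. Conflicting facilities $i,i'$ are within $r_i+r_{i'}\le2\max\{s_i,s_{i'}\}$ of each other. If $i$ serves $j$, then $w(j)$ is within $\mathsf R_i+r_{w(j)}\le3s_i$ of $i$.

Two covers $S,S'$ form an *$s$-pair with spare set $Z$* if they contain the same facilities of level greater than $s$, the set $Z$ is a subset of these facilities, and both $S\setminus Z$ and $S'\setminus Z$ are conflict-free. Write $s^-=s/(1+\varepsilon)$.

▶ **Lemma 8.** *Let $s$ be a level and let $S,S'$ be an $s$-pair with spare set $Z$. In polynomial time we can find a sequence of covers from $S$ to $S'$ with the following properties.*

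1. *Each cover differs from $S$ only in facilities of level at most $s$ that lie within $7s/\varepsilon$ of a member of $S\triangle S'$.*
2. *Each cover becomes conflict-free on removing $Z$ and at most three facilities of level $s$.*
3. *Any two consecutive covers are of one of three types:*
   - *(a) they differ in at most one facility;*
   - *(b) they form an $s^-$-pair whose spare set is $Z$ plus at most three facilities of level $s$, and their symmetric difference has diameter at most $12s/\varepsilon$;*
   - *(c) they form an $s^-$-pair with spare set $Z$.*

**Proof.** Let $H$ be the common facilities of level greater than $s$. Let $X$ and $X'$ be the facilities of level $s$ in $S$ and $S'$.

*Level $s$.* We turn $X$ into $X'$ one facility at a time, so that $H\cup X$ always serves all clients of level at least $s$. While some $h\in X'\setminus X$ exists, perform the following round. Add $h$ to $X$. Then treat each other $v\in X$ that conflicts with $h$, in turn:

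- while a client $j$ of level $s$ is not served by $(H\cup X)\setminus\{v\}$, add $w(j)$ to $X$;
- then delete $v$.

By Lemma 6, an added witness neither equals nor conflicts with a member of $(H\cup X)\setminus\{v\}$. In particular it does not conflict with $h$, so it is not $v$. Thus every conflict inside $(H\setminus Z)\cup X$ involves $h$ or the current $v$, and none remains after the round. Members of $X'$ are never deleted, so there are at most $|X'|$ rounds, and each $h$ belongs to $S'\setminus S$. After the last round, delete the members of $X\setminus X'$ one by one.

Let $X_0,\dots,X_q=X'$ be the resulting sequence. In each round, $v$ is within $2s$ of $h$. An added $w(j)$ is within $3s$ of $v$, because $v$ serves $j$. So every changed facility is within $5s$ of $S\triangle S'$.

*Lower levels.* We construct covers $V_t=H\cup X_t\cup L_t$, where the members of $L_t$ have level below $s$ and conflict with no other member of $V_t\setminus Z$. Start with $V_0=S$.

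Let $x_t$ be the facility in which $X_t$ and $X_{t+1}$ differ. To obtain $V_{t+1}$ from $V_t$, first add or delete $x_t$. If it is added, delete the members of $L_t$ that conflict with it. Then scan the clients of level below $s$ by nonincreasing level. Whenever a client $j$ is unserved, add $w(j)$ and delete all other facilities that conflict with it. By Lemma 6, these have level strictly below that of $j$, so they serve no client scanned earlier. Hence $V_{t+1}$ is a cover of the required form.

Every change other than $x_t$ has an earlier cause. If $w(j)$ is added, then a facility $i$ that served $j$ has been deleted, where $s_i\ge s_{w(j)}$ and the two are within $3s_i$. If a facility is deleted, it is within $2s_i$ of an added facility $i$ of strictly higher level. Following causes back to $x_t$ gives a chain with at most one deletion and one addition per level. So all changes lie within
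$$5s\sum_{a\ge0}(1+\varepsilon)^{-a}\le 6s/\varepsilon$$
of $x_t$.

*The sequence.* List $V_t,\ V_t\cup\{x_t\},\ V_{t+1}\cup\{x_t\},\ V_{t+1}$ for $t=0,\dots,q-1$, and finish with $V_q,S'$. Property 1 holds because $5s+6s/\varepsilon\le7s/\varepsilon$. For Property 2, remove $x_t$ and the current $h$ and $v$. The middle pair of each group has type (b): its new spares are $x_t$ and the at most two exceptional members of the smaller of $X_t,X_{t+1}$. The pair $V_q,S'$ has type (c), and all other pairs have type (a). ◀

**The descent.** Let $M=1200/\varepsilon^2$, and let $N=O(\varepsilon^{-3})$ be the least integer with $(1+\varepsilon)^N\ge405\cdot3^M/\varepsilon^2$. Set
$$E=\frac5\varepsilon(6N+4)+2,\qquad T=\frac{\Gamma+E\lambda}{1-\varepsilon}.$$
If $\phi_A(C)\le T$, then $A$ already proves Lemma 7. Assume otherwise.

We will partition $C$ into *zones* and give each zone a cover, so that the total charge is close to $T$. We maintain the set $Y$ of clients not yet in a zone, the total charge $\Phi\ge0$ of the finished zones, and an $s$-pair $S,S'$ with
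$$\Phi+\phi_S(Y)\le T<\Phi+\phi_{S'}(Y). \tag{5}$$
Initially $Y=C$, $\Phi=0$, $(S,S')=(B,A)$, the spare set is empty, and $s$ is the top level.

A *step* applies Lemma 8 and selects two consecutive covers that satisfy (5). If they have type (a), we stop, and $Y$ becomes the final zone, with the first of the two covers. Otherwise they become the new pair and we move down one level. At level 1, types (b) and (c) would force the covers to be equal, contradicting (5). So the descent stops.

**Cuts.** After every $N$-th step of type (b), we make a *cut*. Let $s$ be the level of that step, and let $z$ be the center of any member of the new $S\triangle S'$. Put $b=9s/\varepsilon^2$, and call $\operatorname{ball}(z,b)$ the *core*. By Lemma 8, $S'$ and all later covers differ from $S$ only in facilities of level at most $s$ whose centers are within
$$\frac{12s}\varepsilon+\sum_{a\ge1}\frac{7s}{\varepsilon(1+\varepsilon)^a}\le b-s \tag{6}$$
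of $z$. Consequently, *all these covers have the same charges as $S$ outside the core.*

The cut has a radius $\rho\in[3b,\,3^{M+1}b]$, chosen below. Every such $\rho$ satisfies
$$15\rho\le(1+\varepsilon)^Ns. \tag{7}$$
If there was a previous cut, its level was at least $(1+\varepsilon)^Ns$. By (7), and by (6) for that cut, $\operatorname{ball}(z,15\rho)$ lies in its core. That core is contained in $Y$, by the update below. So in all cases $\operatorname{ball}(z,15\rho)\subseteq Y$.

For a cover $Q$, the *rim* of the cut is
$$\operatorname{rim}_Q=\bigl\{u:\ b<D(z,u)\le15\rho,\ \ D(z,u)-\phi_Q(u)\le\rho<D(z,u)+\phi_Q(u)\bigr\}.$$
Any subset of the rim, used as a cluster, costs at most $30\rho\cdot m(\operatorname{rim}_Q)$.

▶ **Claim 9.** *In polynomial time we can choose $\rho$ with $30\rho\,\bigl(m(\operatorname{rim}_S)+m(\operatorname{rim}_B)\bigr)\le120T/M$.*

**Proof.** Only clients of $Y$ can be in a rim. A client $u$ belongs to $\operatorname{rim}_Q$ for $\rho$ in an interval of the form $[x,y)$ and of length at most $2\phi_Q(u)$. So the integral of the left-hand side against $d\rho/\rho$ is at most $60(\phi_S(Y)+\phi_B(Y))$. By (3) and (5), this is at most $120T$. Since $\int d\rho/\rho=M\ln3\ge M$, a suitable $\rho$ exists. The minimum is attained at $3b$ or at one of the $O(n)$ interval endpoints. ◀

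The cut creates the zone $W=Y\setminus\operatorname{ball}(z,\rho)$ and replaces $Y$ by $\operatorname{ball}(z,\rho)$. Since $W$ avoids the core, $\phi_S(W)=\phi_{S'}(W)$.

- If $\phi_S(W)+\phi_B(W)\ge\varepsilon T$, the zone is *kept*. Its cover is $S$, and we add $\phi_S(W)$ to $\Phi$. This preserves (5).
- Otherwise the zone is *reverted*. Its cover is $B$, and we add $\phi_B(W)$ to $\Phi$. The two outer expressions in (5) move by the same amount, which is less than $\varepsilon T$ in absolute value. If (5) still holds, we continue. If not, one of them is within $\varepsilon T$ of $T$. We then stop, and $Y$ becomes the final zone, with the corresponding cover $S$ or $S'$.

Adding or deleting one facility changes the total charge by at most $2\lambda$. So, whichever way we stop, the total charge $\Phi^*$ of all zones satisfies
$$(1-\varepsilon)T-2\lambda\le\Phi^*\le(1+\varepsilon)T. \tag{8}$$

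Invariant (5) holds just after the last kept zone is created. Hence the values $\phi_S(W)$ of the kept zones sum to at most $T$. By (3), so do their values $\phi_B(W)$. There are thus at most $2/\varepsilon$ kept zones. We merge consecutive reverted zones, which leaves at most $4/\varepsilon+2\le5/\varepsilon$ zones in total.

Each zone now has the form $Y_{\rm out}\setminus Y_{\rm in}$. Here $Y_{\rm out}$ is $C$ or the ball of an *outer cut* $(z,b,\rho)$, and $Y_{\rm in}$ is empty or the ball of an *inner cut* $(z',b',\rho')$.

▶ **Lemma 10.** *A zone $W$ with cover $Q$ can be partitioned in polynomial time into at most $(\alpha(W)-\phi_Q(W))/\lambda+6N+4$ clusters of total cost at most $\phi_Q(W)+240T/M$.*

**Proof.** We first form up to three special clusters from $W$, omitting those that refer to a missing cut:

1. the clients in $\operatorname{rim}_Q$ of the outer cut;
2. the remaining clients in $\operatorname{rim}_Q$ of the inner cut;
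3. the remaining clients in the outer core that have $\phi_Q(u)\ge2b$.

Every other $u\in W$ is assigned to some $f(u)\in Q$ with $p(u,f(u))\le\phi_Q(u)$, by Lemma 6. Call these facilities *used*.

*Cost.* At either cut, $Q$ is $B$ or has the same charges outside the core as the cover $S$ of that cut. By Claim 9, each of the first two clusters costs at most $120T/M$. The third has diameter at most $2b$. So all clients outside the first two clusters pay at most their charges.

*The outer cut.* Let $u$ be assigned to $f=f(u)$. We claim that $D(z,u)+\phi_Q(u)\le\rho$. If $u$ is in the core, the left-hand side is less than $3b$. Otherwise the claim holds because $u$ is not in the rim. All contributors of $f$ are within $p(u,f)\le\phi_Q(u)$ of $u$. Hence they lie in $Y_{\rm out}$. Moreover $s_f\le p(u,f)\le\rho$.

*The inner cut.* Suppose that $f$ has a contributor $u'\in Y_{\rm in}$. Then
$$D(z',u)-\phi_Q(u)\le\rho'<D(z',u).$$
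Since $u$ is not in the rim, $D(z',u)>15\rho'$. It follows that $g_f=\mathsf R_f+r_f\ge D(u,u')>14\rho'$. So all pairs $(u',\tau)$ paid from $Y_{\rm in}$ to used facilities have $\tau>14\rho'$. By (4) with $\Delta=2\rho'$, their union has measure at most $\lambda$.

*Counting.* We have shown that the union of the payments of the used facilities has measure at most $\alpha(W)-\phi_Q(W)+\lambda$. Each payment has measure at least $\lambda$. It remains to show that removing at most $6N$ used facilities makes the rest conflict-free.

This is trivial for a reverted zone. Otherwise, by Lemma 8, it suffices to remove at most three facilities for each step of type (b) taken before $Q$ was chosen, and at most three for a final step of type (a). These facilities have the level of their step. At most $N$ such steps come after the outer cut, or after the start if there is no outer cut. Among the earlier steps, only those of level at most $\rho$ can contribute a used facility, and by (7) there are at most $N$ of them. Adding the three special clusters gives the bound. ◀

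**Proof of Lemma 7.** Apply Lemma 10 to each of the at most $5/\varepsilon$ zones. By (8), $\Phi^*\ge\Gamma+(E-2)\lambda$. So the number of clusters is at most
$$\frac{\alpha(C)-\Phi^*}{\lambda}+(E-2)\le\frac{\alpha(C)-\Gamma}{\lambda}=k.$$
Their cost is at most $\Phi^*+\frac5\varepsilon\cdot\frac{240T}{M}\le(1+2\varepsilon)T$. There is at most one step per level, so the running time is polynomial. ◀

### 3.3 Rounding when the multiplier is large

We consider balls whose radius is 1 or a positive value of $D$, and regard the center and radius as part of the ball. Call $\operatorname{ball}(c,r)$ *heavy* if
$$\sum_{u\in\operatorname{ball}(c,r)}m_u(\alpha_u-70r/\varepsilon)^+>\lambda/2.$$
For real $r>0$, form the intersection graph of the heavy balls of radius at most $r$. The union of the balls in a connected component is an *$r$-component*. For fixed $r$ these sets are disjoint, and they only grow and merge as $r$ increases. So the components for all $r$ form a laminar family.

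▶ **Lemma 11.** *Every $r$-component has diameter at most $(4+10\varepsilon)r\le5r$.*

**Proof.** There are no components for $r<1$. So let $r\ge1$, and assume inductively that the lemma holds for $\varepsilon r$.

Call a heavy ball *big* if its radius lies in $(\varepsilon r,r]$. Two big balls whose union has diameter at most $10r$ must intersect. Otherwise their union violates (4) with $\Delta=10r$.

An $r$-component without big balls is an $\varepsilon r$-component, and we are done. In any other $r$-component, any two big balls are joined by a chain of big balls in which consecutive ones meet each other or a common $\varepsilon r$-component. The union of two consecutive balls has diameter at most $4r+5\varepsilon r$, so they intersect. Two big balls that meet a common big ball have a union of diameter at most $6r$, so they intersect too.

Hence the big balls of the component intersect pairwise, and their union has diameter at most $4r$. Every other client of the component lies in an $\varepsilon r$-component that meets a big ball. It is therefore within $5\varepsilon r$ of this union. ◀

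▶ **Lemma 12.** *Given an integer $q\ge300\,opt/(\varepsilon\lambda)$, we can find at most $k$ clusters of total cost at most $(4+10\varepsilon)(1+\varepsilon)\,opt$, in time $n^{O(q)}$ times a polynomial in the input length.*

**Proof.** Let $U_1,\dots,U_k$ be the optimal clusters. Enclose $U_\ell$ in a ball centered in $U_\ell$ whose radius $r_\ell\ge1$ is as small as possible. Put $y_\ell=\operatorname{cost}(U_\ell)+m(U_\ell)$. Then $r_\ell\,m(U_\ell)\le y_\ell$ and $\sum_\ell y_\ell\le(1+\varepsilon)\,opt$.

The slacks $\sigma_\ell=\lambda+5y_\ell-\alpha(U_\ell)$ are nonnegative by (2). Since $\Gamma\ge0$, they sum to at most $5\sum_\ell y_\ell$. If the ball of $U_\ell$ is not heavy, then $\alpha(U_\ell)-70y_\ell/\varepsilon\le\lambda/2$, and so $\sigma_\ell+70y_\ell/\varepsilon\ge\lambda/2$. The number of such clusters is at most
$$\frac2\lambda\Bigl(5+\frac{70}\varepsilon\Bigr)(1+\varepsilon)\,opt\le q.$$

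The algorithm tries every set $G$ of at most $\min\{q,k\}$ balls. For each $G$, it chooses at most $k-|G|$ components so as to minimize $\sum_um_ud_u$. Here $d_u$ is the least diameter of a ball in $G$ or a chosen component that contains $u$, and $d_u=\infty$ if there is none. Assigning each client to that set gives a clustering of no greater cost.

This minimization is a dynamic program on the laminar family. A state consists of a component, its smallest chosen proper ancestor (if any), and the number of components chosen inside it. The tables of the children are combined by the usual knapsack recurrence.

One candidate takes $G$ to be the optimal balls that are not heavy. For every other $U_\ell$, it chooses the $r_\ell$-component containing the ball of $U_\ell$. By Lemma 11, this candidate has value at most $(4+10\varepsilon)\sum_\ell y_\ell$. ◀

**Proof of Theorem 1.** Run Lemma 7, run the algorithm of Lemma 12 with $q=300E/\varepsilon^2=O(\varepsilon^{-6})$, and return the cheaper clustering.

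If $\lambda\le\varepsilon\,opt/E$, then by (3) the first clustering costs at most $\frac{1+2\varepsilon}{1-\varepsilon}(4+5\varepsilon)\,opt$. Otherwise $q\ge300\,opt/(\varepsilon\lambda)$, and the second costs at most $(4+10\varepsilon)(1+\varepsilon)\,opt$. Both bounds are $(4+O(\varepsilon))\,opt$, and rescaling $\varepsilon$ proves the theorem. ◀

## 4 Solving arbitrary instances of the local k-median problem

This section is independent of Section 3. We are given unweighted clients and facilities in a metric $D$, scaled to be integral, and a range $\mathsf R_i$ for each facility. We must open at most $k$ facilities and assign each client $j$ to an open $i$ with $D(i,j)\le\mathsf R_i$, minimizing the total distance. Assume that the optimum $opt_l$ is finite, and write $c(S)$ for the cost of a solution $S$.

We use the following result of Gupta et al.

▶ **Lemma 13** ([7, Lemma 8 and Corollary 9]). *In a forest with bipartition $A,B$, one can find in polynomial time at least $(|B|-|A|)/2$ subtrees with the following properties. No two share a vertex of $B$. Each has one more vertex in $B$ than in $A$. Each contains all neighbors of its vertices in $B$.*

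We keep the outline of their algorithm and make two changes. The forest links each facility to its *nearest* neighbor of larger range. Also, a client is rerouted only when its facility in $B$ is actually closed.

**Proof of Theorem 2.** *Two solutions.* This part is the construction sketched in [7, Lemma 5]. For an opening cost $\lambda\ge0$, raise all $\alpha_j$ uniformly. Client $j$ pays $(\alpha_j-D(i,j))^+$ to every facility $i$ that has $j$ in range. It freezes once one such facility, its witness, is fully paid and satisfies $D(i,j)\le\alpha_j$. No facility is overpaid, so $\sum_j\alpha_j\le opt_l+\lambda k$.

Scan the fully paid facilities by nonincreasing range, and open each one that shares no positive payer with a facility opened earlier. Assign the positive payers of each open facility to it. Any other client $j$ goes to its witness $i$ if that is open. If not, $i$ shares a positive payer $u$ with an open $i'$ that has $\mathsf R_{i'}\ge\mathsf R_i$, and we assign $j$ to $i'$. Client $u$ froze no later than the time at which $i$ became fully paid, so $\alpha_u\le\alpha_j$. Hence $D(j,i')\le3\alpha_j$ and $D(j,i')\le3\mathsf R_{i'}$. The resulting solution $S$ satisfies
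$$c(S)+3\lambda|S|\le3(opt_l+\lambda k).$$

If $|S|\le k$ for $\lambda=0$, we are done. If $\lambda$ exceeds $n$ times the diameter of the metric, then $|S|\le k$. So bisection to accuracy below $1/(12k)$ gives solutions $A,B$ with $|A|\le k<|B|$. For $\theta=(|B|-k)/(|B|-|A|)$, the convex combination of their two inequalities yields
$$\theta\,c(A)+(1-\theta)\,c(B)<3\,opt_l+\tfrac14. \tag{9}$$
If $\theta\ge1/4$, we output $A$. Assume now that $\theta<1/4$.

*The forest.* Treat $A$ and $B$ as disjoint, and order $A\cup B$ by nondecreasing range. Two facilities are *neighbors* if some client is assigned to both. If $i$ has a neighbor later in the order, let $\pi(i)$ be the nearest such neighbor. The edges $\{i,\pi(i)\}$ form a forest with bipartition $A,B$.

Let client $j$ have distances $a_j$ and $b_j$ in the two solutions. Let its two facilities be $i$ and $i'$, with $i$ earlier in the order. Since $D(i,\pi(i))\le D(i,i')$, we have
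$$D(j,\pi(i))\le2D(j,i)+D(j,i')\le2a_j+2b_j.$$
Since $i$ and $\pi(i)$ share a client, we also have
$$D(j,\pi(i))\le3\mathsf R_i+(3\mathsf R_i+3\mathsf R_{\pi(i)})\le9\mathsf R_{\pi(i)}.$$
So either endpoint of $\{i,\pi(i)\}$ can take $j$, at cost at most $2a_j+2b_j$ and within 9 times its range.

*Rounding.* Apply Lemma 13. The weight of a subtree is the sum of $2a_j+b_j$ over the clients whose facility in $B$ lies in it. The $|B|-k$ lightest subtrees have total weight at most $2\theta(2c(A)+c(B))$. Starting from $B$, close their vertices in $B$ and open their vertices in $A$.

At most $k$ facilities are now open, and every forest edge has an open endpoint. Reroute each client whose facility in $B$ was closed to an open endpoint of its edge. The total cost is at most
$$c(B)+2\theta\bigl(2c(A)+c(B)\bigr)\le4\bigl(\theta\,c(A)+(1-\theta)\,c(B)\bigr).$$
In both cases, (9) shows that the cost is less than $12\,opt_l+1$. By integrality it is at most $12\,opt_l$. ◀

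## 5 Final Thoughts and Conclusions

Unless P = NP, the approximation threshold for aversion $k$-clustering lies between 2 and 4, and we do not know its value. The factor 4 arises twice in our proof, in Lemmas 4 and 11, so a better ratio by this route requires improving both. It would also be interesting to obtain $4+\varepsilon$ with a running time whose exponent does not depend on $\varepsilon$. For local $k$-median, we have not tried to optimize the constants 9 and 12.
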